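# A fourfold limit on peak power and the value of the battery in fixed path speed planning for hybrid electric ships

Claude

*Autonomous unpublished manuscript*

## Abstract

A battery lets a hybrid ship draw more propulsion power than its converters can supply. This paper asks how much power a time and fuel optimal plan can use, and what the extra power is worth. We consider surge motion along a fixed path in still water, with upper speed limits and a resistance that grows at least linearly with speed. The converters run throughout with an affine fuel rate, the battery is charge-sustaining, and shaft speed and torque are not limited. The propeller must satisfy a monotonicity condition, which we verify for the benchmark propeller of Ritari et al.

Under these assumptions, no optimal plan uses more than four times the economic cruise power. The factor is independent of the mass, hull, route and battery. It is attained at every unobstructed departure from rest, provided that the converters can supply it. For such departures, a battery with resistive losses lowers the optimal cost if and only if the net converter rating is below the same threshold. If the resistance grows at least quadratically, no battery shortens the fastest voyage by more than 18.9%, while a lossless one saves 17.3% on suitable short routes. The upper bound on power persists in the coupled three-degree-of-freedom model, on sufficiently gentle paths and within a fixed range of positive speeds.

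## 1. Introduction

**Integrated planning.** Ritari, Katzenburg, Oliveira and Tammi [1] optimize the speed of a ship along a fixed path together with the power split between its converters and its battery. Their model includes the inertia of the vessel and the open water diagram of the propeller. The propulsion load is then an output of the optimization. It can no longer be taken from a given operating profile when the machinery is sized.

**Peak power.** This raises a question that a numerical solution answers only for one voyage at a time. How large can the optimal load become? An optimally driven train accelerates with all the traction it has [2,3], so its peak is set by the hardware. A propeller behaves differently. At rest its thrust grows only as the two-thirds power of its input, which makes hard acceleration wasteful. A ship may therefore have a natural peak power, beyond which neither a larger converter nor a battery is of use.

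**Contribution.** Let $P_*$ be the power that minimizes the cost per unit distance in steady sailing under the cube law. For the model of Section 3, we prove the following.

1. Every optimal plan satisfies $P\le4P_*$ (Proposition 3).
2. With adequate converters, the peak equals $4P_*$ on every route that begins with an unobstructed departure from rest. If the resistance is also quadratic and there is no speed limit or brake, the peak is exactly four times the mean power (Proposition 4).
3. For such departures, a battery with resistive losses lowers the cost exactly when the net converter rating is below $4P_*$ (Proposition 5).
4. If the resistance grows at least quadratically, the largest fraction of voyage time that a battery can save, over all routes and batteries, lies between 17.3% and 18.9% (Proposition 6 and Section 7.2).

The upper bounds come from one inequality. If the power of any motion is clipped at a level $p$, each second of delay saves at least $p/2$ of energy (Proposition 2). Convexity of the planning problem is not needed.

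**Scope.** The main results use the surge equation with a position-dependent resistance. Section 6 restores the sway and yaw couplings of [1] for the first result, on gentle paths. The arrival speed may be bounded from above but is not prescribed. Converter shutdown, zero-emission legs, regeneration, and limits on shaft speed and torque are not covered. Thus the battery is valued only as a source of peak power.

## 2. Related work

### 2.1 Speed planning and energy management

Squared speed as a function of position is the standard variable for planning along a fixed path [4,5], and [1] extends this approach to hybrid ships. Moehle [6] and Heuts and Donkers [7] prove exactness of convex relaxations for road vehicles. These works concern the computation of an optimum. The exactness result of [1], for example, is conditional on the machine and battery loading in the solution, and it does not bound that loading in advance.

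### 2.2 Cruising and acceleration

The steady economic speed of a ship is classical [8]. Yang et al. [9] derive a steady optimum for an underwater vehicle, and observe numerically that the optimal motion departs from it during acceleration and deceleration. Acceleration strategies and ferry speed profiles are compared for individual vessels in [10,11].

For a point mass without drag, with power proportional to thrust to the power $3/2$, an elementary calculation gives an optimal power proportional to $(1-t/T)^3$. Its peak is four times its mean. We show that this ratio is unchanged by hull resistance, by its variation along the route, and by the dependence of thrust on advance speed. We are not aware of an earlier route-independent bound on optimal ship power, or on the time that a battery can save.

### 2.3 Comparison arguments

Our clipped speed profile is the forward pass of time-optimal path tracking [12]. We compare two motions by subtracting a total derivative from the cost, in the manner of Miele [13] and Krotov [14]. Using comparison functions to show that a gradient constraint is redundant is also classical [15]. The new step is to apply these ideas to constant-power trajectories, where propeller similarity determines the constant.

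## 3. Minimum time and fuel problem

### 3.1 Vessel dynamics

**Surge.** Let $s\in[0,L]$ be arc length, $v\ge0$ the speed and $b=v^2$. The vessel obeys
$$
\frac m2\,b'=\Theta(P,v)-D(s,v)-R. \tag{1}
$$
Here $m$ includes added mass, $P\ge0$ is the electrical propulsion power and $\Theta$ is the total thrust. The braking force satisfies $0\le R\le\bar R(v)$, where $\bar R$ is continuous and may be zero.

**Resistance.** We assume $D(s,v)=v\,d(s,v)$. The function $d\ge0$ is bounded on bounded sets, measurable in $s$, and continuous and nondecreasing in $v$. The main example is the quadratic law $D=c(s)v^2$, in which $c(s)$ includes the added drag of turning.

**Motions.** A *motion* is a triple $(v,P,R)$ with $b$ Lipschitz and $P,R$ bounded and measurable. It satisfies (1) almost everywhere, has a given initial speed, respects a limit $v(s)\le\bar v(s)$, and has finite duration. With $dt=ds/v$, its duration and propulsion energy are
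$$
T=\int dt,\qquad E=\int P\,dt .
$$
We assume that at least one motion exists. Since $b'$ is bounded and $1/v$ is integrable, $v$ is absolutely continuous. Bounds on controls are understood almost everywhere.

The departure is *unobstructed* if $v(0)=0$, the limit $\bar v$ is bounded away from zero near $s=0$, and $D$ is uniformly Lipschitz in $s$ near $(s,v)=(0,0)$.

### 3.2 Propeller model

**Marginal power.** Define
$$
W=\frac1{\partial_P\Theta},\qquad Z=-\frac{\partial_v\Theta}{\partial_P\Theta}.
$$
Thus $W$ is the extra power per unit of thrust at fixed speed, and $Z$ is the extra power per unit of speed at fixed thrust. We assume throughout that the propeller is *regular*, meaning:

- **(P1)** $\Theta$ is continuous on $[0,\infty)^2$ and concave in $P$. For $P>0$ it is $C^1$, with $\partial_P\Theta>0$. It obeys the similarity law $\Theta(\lambda^3P,\lambda v)=\lambda^2\Theta(P,v)$ for $\lambda>0$.
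- **(P2)** At fixed $P>0$, both $W$ and $Z$ are nonnegative and nondecreasing in $v$.

It follows that $\Theta$ is nonincreasing in $v$, and that for some $\theta_0>0$,
$$
\Theta(P,v)\le\Theta(P,0)=\theta_0P^{2/3}. \tag{2}
$$
Differentiating the similarity law at $\lambda=1$ gives
$$
3P=2W\Theta+vZ. \tag{3}
$$

**Quadratic open water diagrams.** Scale the shaft speed $n$ so that the advance coefficient is $J=v/n$. The propeller of [1] is then
$$
\Theta=c_Tn^2K(J),\qquad P=c_Pn^3Q(J),
$$
$$
K=1-k_1J-k_2J^2,\qquad Q=1-q_1J-q_2J^2 .
$$
In the notation of [1], $k_i=a_{T,i}/a_{T,0}\ge0$ and $q_i=a_{Q,i}/a_{Q,0}\ge0$. The positive constants $c_T,c_P$ absorb the wake fraction, the number of propellers and the drivetrain efficiency. The operating range is $0\le J\le J_Q$, where $J_Q$ is the positive root of $Q$. Put
$$
A=2-k_1J,\qquad B=3-2q_1J-q_2J^2.
$$

**Proposition 1.** *Suppose $q_1\le k_1\le1/J_Q$. The propeller is regular if and only if*
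$$
4KA\,[\,q_1^2+q_2(4-Q)\,]\le3(k_1^2+4k_2)\,QB\quad\text{on }[0,J_Q]. \tag{4}
$$
*This holds if $k_2\ge q_2$ and $3(k_1^2+4k_2)\ge4(q_1^2+4q_2)$. For the reduced model $k_1=q_1=0$, it holds exactly when*
$$
k_2/q_2\ge(3+\sqrt{10})/6=1.027\ldots
$$

The proof is in Appendix A. The benchmark propeller of [1] has $k_2/q_2=7/6$ and is regular.

**Remark 1.** Suppose that $D-d_0v^2$ still satisfies the resistance assumption. The term $d_0v^2$ may then be moved into the thrust, which raises $k_2$ by $d_0/c_T$. Hull resistance therefore makes (4) easier to satisfy.

### 3.3 Energy supply system

**Power balance.** Let $G$ be the converter output, $U$ the internal discharge power of the battery and $e$ its stored energy. With a constant hotel load $P_{\rm aux}\ge0$,
$$
P+P_{\rm aux}=G+U-\ell(U),\qquad 0\le G\le G_{\max}, \tag{5}
$$
$$
\dot e=-U,\qquad U_-\le U\le U_+,\qquad e_{\min}\le e\le e_{\max},\qquad e(0)=e(T)=e_0 .
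$$
Here $U_-\le0\le U_+$. The loss $\ell\ge0$ is continuous and convex, with $\ell(0)=0$. The *net rating* $P_c=G_{\max}-P_{\rm aux}$ is positive.

A *plan* is a motion together with an admissible pair $(G,U)$. It is *battery-free* if $U=0$, which is possible exactly when $P\le P_c$.

**Objective.** The fuel rate is $a_0+a_1G$, with $a_0\ge0$ and $a_1>0$. Time has weight $\omega_T>0$. Since $\int U\,dt=0$, the objective divided by $a_1$ is
$$
C=\omega T+E+\int\ell(U)\,dt,\qquad \omega=P_{\rm aux}+\frac{\omega_T+a_0}{a_1}. \tag{6}
$$

**Economic cruise power.** In steady sailing with quadratic resistance, $P$ is proportional to $v^3$. The cost per unit distance, $(\omega+P)/v$, is then least at
$$
P_*=\omega/2 .
$$
We use this definition for every resistance law.

## 4. Peak power

### 4.1 Clipping a motion

Fix a motion and a level $p>0$, and put
$$
f(s,y)=\frac2m\big[\Theta(p,\sqrt y)-D(s,\sqrt y)\big].
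$$
A *$p$-profile* is a nonnegative Lipschitz function $z$ with $z'\le f(s,z)$ almost everywhere.

**Lemma 1.** *There is a largest $p$-profile $b_p\le b$, and $b_p(0)=b(0)$. On each component of $\Omega=\{b_p<b\}$, it solves $b_p'=f(s,b_p)$ and $b_p^{-1/2}$ is integrable.*

*Proof.* Let $y_a$ be the forward solution of $y'=f(s,y)$ with $y_a(a)=b(a)$. The function $f$ is bounded above and is uniformly positive for small $y$. Hence $y_a$ exists on $[a,L]$, is positive after $a$, and has an integrable inverse square root.

Since $f$ is nonincreasing in $y$, forward solutions are unique, preserve order and do not move apart. Also, a $p$-profile that starts below a solution stays below it. Thus $y_a(s)$ is Lipschitz in $(a,s)$, and
$$
b_p(s)=\min_{0\le a\le s}y_a(s)
$$
is Lipschitz. It is at most $b$, equals $b$ at $0$, and dominates every $p$-profile below $b$. If $a$ attains the minimum at $s$, then
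$$
b_p(s+h)-b_p(s)\le\int_s^{s+h}f(r,y_a(r))\,dr\le\int_s^{s+h}f(r,b_p(r))\,dr .
$$
So $b_p$ is a $p$-profile.

Let $s$ lie in a component of $\Omega$ with left endpoint $a$, and let $a_1$ be the smallest minimizer at $s$. If $a_1\in\Omega$, an earlier solution lies below $y_{a_1}$, contradicting the choice of $a_1$. Hence $a_1\le a$. Then $y_{a_1}(a)\ge b_p(a)=y_a(a)$, which gives $b_p(s)=y_a(s)$. ∎

**The clipped motion.** Put $v_p=\sqrt{b_p}$. On $\Omega$, use power $p$ and no brake. Almost everywhere off $\Omega$ we have $b_p'=b'$, so $\Theta(P,v)-R\le\Theta(p,v)$. There we use power $\min(P,p)$ and reduce the brake by the lost thrust, which leaves it nonnegative.

Denote the resulting duration and energy by $T_p$ and $E_p$. For a component $I$ of $\Omega$, let $t(I)<t_p(I)$ be the crossing times before and after clipping.

**Proposition 2.** *For every motion, every $p>0$ and every component $I$ of $\Omega$,*
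$$
\int_IP\,dt-p\,t_p(I)\ \ge\ \frac p2\,\big[t_p(I)-t(I)\big]. \tag{7}
$$
*Consequently $T_p$ is finite, and*
$$
E-E_p\ \ge\ \frac p2\,(T_p-T)\ \ge\ 0. \tag{8}
$$

*Proof.* Evaluate $W$ and $Z$ at power $p$, so that they depend on speed alone. Concavity and (1) give
$$
P-p\ \ge\ W(v)\big[\Theta(P,v)-\Theta(p,v)\big]\ \ge\ W(v)\big[mvv'+D(s,v)-\Theta(p,v)\big].
$$
Add $3p/2$, apply (3) and divide by $v$. The result is
$$
\frac{P+p/2}{v}\ \ge\ \frac{d}{ds}\Psi(v)+V(s,v), \tag{9}
$$
where
$$
\Psi(v)=m\int_0^vW(x)\,dx,\qquad V(s,v)=\tfrac12Z(v)+W(v)\,d(s,v).
$$
On $I$, the clipped motion satisfies (9) with equality.

Both $\Psi$ and $V$ are nondecreasing in speed. Moreover $v\ge v_p$ on $I$, with equality at the left endpoint. Integrating the two versions of (9) and subtracting gives
$$
\int_I(P+p/2)\,dt\ \ge\ \tfrac32\,p\,t_p(I).
$$
This is (7), and summing it shows that $T_p<\infty$. Off $\Omega$, clipping preserves time and does not increase energy. This proves (8). ∎

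### 4.2 Upper bound

**Proposition 3.** *Every optimal plan satisfies $P\le4P_*$. Moreover, any plan can be replaced, at no greater cost, by one with $P\le4P_*$ in which the battery delivers at most $(4P_*-P_c)^+$.*

*Proof.* Clip the motion at a level $p\ge4P_*=2\omega$.

**Time and propulsion energy.** By (8),
$$
\omega T_p+E_p\le\omega T+E .
$$
The inequality is strict if $4P_*<p<\operatorname{ess\,sup}P$. Indeed, either $T_p>T$, or $\Omega$ is empty and $E_p<E$. It remains to supply the clipped motion without increasing the battery loss.

**Battery.** Keep $U(s)$ off $\Omega$. On each component $I$, use the constant
$$
\tilde U=\frac1{t_p(I)}\int_IU\,dt,
$$
where $dt$ refers to the original motion. This is an average of values of $U$ and zero, so it respects the power limits. The stored energy is unchanged off $\Omega$ and at $L$, and it is monotone on each $I$. Its limits therefore hold too. Jensen's inequality gives $t_p(I)\ell(\tilde U)\le\int_I\ell(U)\,dt$.

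**Converter.** Define $\tilde G$ by the balance in (5). Off $\Omega$ we have $\tilde G\le G$. On $I$ it is constant, and (7) gives
$$
t_p(I)(\tilde G-P_{\rm aux})\le\int_I\big(P-U+\ell(U)\big)\,dt\le P_c\,t(I)\le P_c\,t_p(I).
$$
Hence $\tilde G\le G_{\max}$ everywhere.

**Removal of surplus discharge.** Wherever $\tilde U>0$, lower it to the least nonnegative value for which $\tilde G\le G_{\max}$. At these points, either $\tilde U=0$ or $\tilde G=G_{\max}$ afterwards. Thus $\tilde G\ge0$ everywhere, and the battery delivers at most $(p-P_c)^+$.

Appendix B shows that the charging rate can then be lowered to restore the energy limits and the terminal charge. While charging, this lowers $\tilde G$ but keeps it at least equal to the load. Neither step increases $|\tilde U|$ or reverses its sign, so the loss does not increase. ∎

### 4.3 Departure from rest

At rest, the cost per unit of impulse is $\chi(P)/\theta_0$, where
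$$
\chi(P)=(\omega+P)P^{-2/3}.
$$
This function has negative derivative on $(0,4P_*)$ and its minimum at $4P_*$.

**Lemma 2.** *Let the departure be unobstructed and $0<p_0<p_1\le4P_*$. Suppose that a motion has $P\le p_0$ near $s=0$. There are arbitrarily small $s_0>0$ for which the motion can be modified on $[0,s_0]$, depending on a parameter $u\downarrow0$, so that:*

1. *the power is $p_1$ for a time $mu/(\theta_0p_1^{2/3})+o(u)$, and at most $p_0+o(u)$ on the rest of $[0,s_0]$;*
2. *$\omega T+E$ falls by at least $[\chi(p_0)-\chi(p_1)]\,mu/\theta_0-o(u)$.*

*Proof.* Let $s_0$ be the first point at which the speed reaches a small fixed value $u_0$. Choose $u_0$ so that the local hypotheses hold on $[0,s_0]$, and so that $u_0\le\bar v(s)$ and $D(s,u_0)\le\Theta(p_0,u_0)$ there.

**Initial acceleration.** Let the motion first reach speed $u<u_0$ at position $s_1$ and time $t_1$. Then $t_1\to0$ as $u\to0$, so $s_1\le ut_1=o(u)$. By (2),
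$$
mu\le\theta_0\int_0^{t_1}P^{2/3}dt\le\frac{\theta_0}{\chi(p_0)}\int_0^{t_1}(\omega+P)\,dt .
$$
Accelerate instead at power $p_1$ without braking. Speed $u$ is reached in the time stated in item 1, at cost $\chi(p_1)mu/\theta_0+o(u)$. By comparison, this happens at a position $s_1-\delta$ with $0\le\delta\le s_1=o(u)$.

**Rejoining the motion.** Follow the shifted profile $v(s+\delta)$ up to $s_0-\delta$, and then hold speed $u_0$ up to $s_0$. Use the least power that gives at least the required thrust. The shift changes the resistance by $O(\delta)$. Since $\partial_P\Theta$ is bounded away from zero on bounded sets, the power rises by at most $O(\delta)$, over a bounded time. The final piece uses power at most $p_0$ and costs $O(\delta)$.

The shifted profile might need more braking than is available. To remove this, apply the construction of Lemma 1 on $[0,s_0]$, with coasting solutions ($P=R=0$) and a maximum in place of the minimum. The result needs no brake, is at least as fast, and coasts wherever it differs. Coasting never increases speed, so the result stays at or below $u_0$ and rejoins at $s_0$. Neither power nor time has increased. ∎

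**Proposition 4.** *Let the departure be unobstructed and $P_c\ge4P_*$. Optimal plans exist, and each has $\operatorname{ess\,sup}P=4P_*$ on every neighborhood of $s=0$. If also $D=c(s)v^2$ and there is no speed limit or brake, then*
$$
\operatorname{ess\,sup}P=4\,E/T. \tag{10}
$$

*Proof.* By Appendix C, $\omega T+E$ has a minimizer among motions with $P\le4P_*$. By (8), it is a minimizer among all motions, and it needs no battery. So optimal plans exist, and the motion of each one minimizes $\omega T+E$ among all motions.

If such a motion had $P\le p_0<4P_*$ near $s=0$, Lemma 2 would improve it. Together with Proposition 3, this proves the first claim.

Under the further hypotheses, $(\lambda v,\lambda^3P,0)$ is a motion for every $\lambda>0$. Its cost is $\omega T/\lambda+\lambda^2E$. Stationarity at $\lambda=1$ gives $E/T=P_*$. ∎

**Remark 2.** Under the hypotheses of (10) on the route, consider a motion of least energy for a prescribed duration, without a power limit. By scaling, it minimizes $ET^2$. The arithmetic–geometric mean inequality then shows that it minimizes the weighted cost for $\omega=2E/T$. Hence (10) holds along the whole trade-off curve between time and propulsion energy.

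## 5. Value of the battery

### 5.1 Threshold on the converter rating

Call the battery *resistive* if $\ell(U)\le\beta U^2$ for some $\beta$, $U_-<0<U_+$ and $e_{\min}<e_0<e_{\max}$.

**Proposition 5.** *If $P_c\ge4P_*$, no battery lowers the optimal cost. If $P_c<4P_*$ and the departure is unobstructed, every resistive battery lowers it strictly.*

*Proof.* For the first claim, clip at $4P_*$ and use (6) and (8). For the second, take an optimal battery-free plan, which exists by Appendix C.

**Spare converter capacity.** Suppose that $P=P_c$ almost everywhere. Then $R=0$, since otherwise power and brake could both be reduced. Hence $v(L)>0$. Coasting over a final distance $h$ saves energy of order $h$, loses time $O(h^2)$ and respects the speed limits. This contradicts optimality. So there is a set $S$ of positive measure, bounded away from $s=0$, on which $P_c-P$ is at least a positive constant.

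**Assisted departure.** Apply Lemma 2 with $p_0=P_c$, $p_1=P_c+\eta$ and $s_0<\inf S$. Since $\chi'(P_c)<0$, the gain is at least $c\eta u-o(u)$, with $c>0$ independent of small $\eta$.

Let the battery supply the excess over $P_c$. Delivering a small power $x$ requires $U\le2x$, so the discharge loss is at most $c'\eta^2u+o(u)$, with $c'$ independent of $\eta$. The energy drawn is $O(u)$. Restore it on $S$ at a constant rate $O(u)$, with loss $O(u^2)$.

Choose first $\eta$ and then $u$ small enough. All limits are respected, and the gain exceeds the losses. ∎

### 5.2 Largest possible saving

Put
$$
\gamma=2\cdot6^{-6/5}=0.2329\ldots
$$

**Proposition 6.** *Suppose that $D(s,v)/v^2$ is nondecreasing in $v$. For every plan, with any battery, there is a battery-free plan for the same converters with*
$$
E_{\rm free}\le E,\qquad T_{\rm free}\le T+\gamma\,\frac E{P_c}\le(1+\gamma)\,T, \tag{11}
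$$
$$
C_{\rm free}\le\left(1+\gamma\,\frac{(4P_*-P_c)^+}{4P_*+2P_c}\right)C. \tag{12}
$$
*In particular, a battery shortens the fastest voyage by a fraction of at most $\gamma/(1+\gamma)<18.9\%$.*

*Proof.* We clip at $P_c$, and study $T_p$ and $E_p$ as the level $p$ varies.

**Nearby levels.** Let $p<r$ and $\lambda=(p/r)^{1/3}$. Every $p$-profile is an $r$-profile. By maximality, clipping at $r$ and then at $p$ gives the same speed and power as clipping at $p$. Hence (8) yields
$$
E_r-E_p\ge\frac p2\,(T_p-T_r)\ge0. \tag{13}
$$

Similarity and $D(s,\lambda v)\le\lambda^2D(s,v)$ show that $\lambda^2b_r$ is a $p$-profile below $b$. Therefore $v_p\ge\lambda v_r$. Wherever $v_p<v_r$, the slower motion uses power $p$. It follows that
$$
T_p-T_r\le(1-\lambda)\int_{\{v_p<v_r\}}\frac{ds}{v_p}\le(1-\lambda)\frac{E_p}p. \tag{14}
$$
So $T_p$ is locally Lipschitz in $p$, and $\tau(p)=-dT_p/dp$ satisfies $0\le\tau(p)\le E_p/(3p^2)$. For large $p$, clipping changes nothing.

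**Integration over levels.** Define
$$
F(p)=E-\frac12\int_p^\infty r\,\tau(r)\,dr .
$$
By (13), $E_p\le F(p)\le E$. Hence $0\le F'\le F/(6p)$.

Choose units with $P_c=1$, and put
$$
\rho=6^{6/5},\qquad h(p)=\tfrac15\big(p^{-1/6}-p^{-1}\big).
$$
Then $h(1)=0$, $h(\rho)=1/\rho$, and $h'=(1/p-h)/(6p)\ge0$ on $[1,\rho]$. On this interval,
$$
(hF)'\ge hF'+(1/p-h)F'=F'/p .
$$
Consequently
$$
T_1-T=2\int_1^\infty\frac{F'(p)}p\,dp\le\frac{2F(\rho)}\rho+\frac{2(E-F(\rho))}\rho=\gamma E .
$$

**Charge sustainability.** Integrating (5) gives $E\le P_cT$, which completes (11). By (8) and (11),
$$
C_{\rm free}-C\le(\omega-P_c/2)^+\,\gamma E/P_c .
$$
Finally, $C\ge\omega T+E\ge(\omega+P_c)E/P_c$, which gives (12). ∎

## 6. Coupled sway and yaw

On a path of curvature $\kappa(s)$, with the heading along the tangent, the unrelaxed model of [1] has the form
$$
\begin{aligned}
m\dot v&=\Theta-d_0v^2-c_1\frac{F_H^2}{v^2}-c_2\frac{F_R^2}{v^2+c_3\Theta},\\
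m\kappa v^2&=F_H+F_P-F_R,\\
I_z(\kappa'v^2+\kappa\dot v)&=L_HF_H-L_PF_P+L_RF_R .
\end{aligned}\tag{15}
$$
The damping force $F_P$ is proportional to $\kappa v^2$. The hull and rudder forces satisfy $|F_H|\le c_4v^2$ and $|F_R|\le c_5(v^2+c_3\Theta)$. All displayed coefficients are positive constants.

If we drop the term $I_z\kappa\dot v$ and freeze the thrust loading in the rudder inflow, the dynamics reduce to (1) with $D=c(s)v^2$. On a straight path no approximation is involved. On gentle paths, keeping both couplings leaves the bound exactly as it is.

**Proposition 7.** *Consider (15) with a regular propeller from Proposition 1, and assume $v^2+c_3\Theta(0,v)>0$ for $v>0$. Restrict plans to $0<v_{\min}\le v\le v_{\max}$ and $P\le P_{\max}$, where $\Theta(4P_*,v_{\min})>d_0v_{\min}^2$. There is an $\varepsilon>0$, independent of the route length and the battery, such that every optimal plan has $P\le4P_*$ whenever $\kappa\in C^2$ and $|\kappa|,|\kappa'|,|\kappa''|\le\varepsilon$.*

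*Proof.* We may assume $P_{\max}>4P_*$.

**Elimination of the lateral forces.** The last two equations of (15) make $F_H$ and $F_R$ linear in $\kappa v^2$, $\kappa'v^2$ and $\kappa\dot v$. The force limits and the first equation bound $\dot v$ independently of the path. For small $\varepsilon$, the implicit function theorem therefore reduces (15) to
$$
m\dot v=\Phi(\kappa,\kappa',P,v),
$$
and the force limits hold automatically. The function $\Phi$ is smooth and equals $\Theta-d_0v^2$ at $\kappa=\kappa'=0$.

Appendix A gives $\partial_P^2\Theta<0$. By compactness, $\Phi$ is increasing and concave in $P$ and decreasing in $v$, once $\varepsilon$ is small. It is also positive at $v_{\min}$ for $P\ge4P_*$. Extend it constantly in $v$ beyond $v_{\max}$. Lemma 1 then applies at every level $p\in[4P_*,P_{\max}]$ and gives $v_p\ge v_{\min}$.

**Comparison.** At power $p$, put
$$
W=\frac1{\partial_P\Phi},\qquad \Psi(s,v)=m\int_{v_{\min}}^vW(s,x)\,dx,\qquad V=\frac{3p/2-W\Phi}{v}-\partial_s\Psi .
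$$
Concavity again gives (9), now with the total derivative of $\Psi(s,v(s))$. On a straight path, $V=Z/2+d_0vW$, so $\partial_vV\ge d_0W>0$. Curvature changes $\partial_vV$ by $O(\varepsilon)$, uniformly in $p$ and $v$.

Thus $V$ remains increasing in speed, and (7) follows. The proof of Proposition 3 then applies unchanged. ∎

## 7. Examples

### 7.1 Benchmark propeller

The model-scale vessel of [1] has
$$
K_T=0.3-0.35J^2,\qquad K_Q=0.041(1-J^2).
$$
Hence $k_2/q_2=7/6$, and the propeller is regular without help from Remark 1. At zero power, its thrust loading coefficient is $-0.4/\pi>-1$. So the rudder inflow condition of Proposition 7 holds as well.

For quadratic resistance, (12) gives the following bounds on every route, for this or any other regular propeller.

| Net rating $P_c/P_*$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Cost increase without the battery, at most | 11.7% | 5.9% | 2.4% | 0 |

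### 7.2 A slow zone followed by a short run

This example shows that (11) is close to sharp for every regular propeller and every position-independent resistance. Choose units with $P_c=1$ and $\theta_0/m=1$. Take a lossless battery with interior initial charge, $U_-\le-1$ and $U_+\ge10$.

The route begins with a zone of length $\alpha\varepsilon^3$, in which the initial speed and the speed limit are both $\varepsilon^2$. An unrestricted stretch of length $\varepsilon^2/2$ follows. As $\varepsilon\to0$, speeds tend to zero, and the unbraked acceleration is $P^{2/3}+o(1)$ uniformly for bounded $P$.

**Without the battery.** The acceleration is at most one. The voyage therefore takes at least $(\alpha+1-o(1))\varepsilon$.

**With the battery.** Cross the zone at its speed limit, with power $o(1)$. Then apply
$$
P(t)=(9/2)^{3/2}(1-t/t_1)^3,\qquad 0\le t\le t_1=2\varepsilon/3 .
$$
This covers a distance $(1/2+o(1))\varepsilon^2$, ends at speed $(1+o(1))\varepsilon$, and uses energy $9\varepsilon/(4\sqrt2)$. Any remaining distance takes time $o(\varepsilon)$.

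If $\alpha+2/3>9/(4\sqrt2)$, the mean power is below one for small $\varepsilon$. A constant converter output then makes the plan charge-sustaining. Letting $\alpha$ decrease to this threshold, the ratio of the two durations tends to
$$
\frac{\alpha+1}{\alpha+2/3}=1+\frac{4\sqrt2}{27}=1.2095\ldots
$$
The battery thus saves more than 17.3% of the voyage time on some of these routes.

## 8. Conclusion

For a regular propeller and the surge model with running converters, the useful propulsion power of a ship ends at four times its economic cruise power. This level depends only on the fuel curve, the hotel load and the value of time. With adequate converters it is reached at every unobstructed departure. It is also the exact converter rating below which a resistive battery improves such a voyage. The power ratings of the drive and the battery can therefore be bounded before the route is known.

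Two questions remain open. For resistance growing at least quadratically, we have located the largest time saving between 17.3% and 18.9%, but have not determined it. We have also not treated tight turns or zero-emission legs, where extra power may be useful for steering or for storing kinetic energy in advance.

## Appendix A. Regularity of quadratic open water diagrams

We prove Proposition 1. Put $\xi=q_1J$ and $\zeta=q_2J^2$. On $[0,J_Q]$, the hypotheses give
$$
1\le A\le2-\xi\le B,\qquad 3Q\le B .
$$

**Concavity.** At fixed $v$, we have $\partial_n\Theta=c_TnA$ and $\partial_nP=c_Pn^2B$. Hence $\Theta$ is a smooth function of $(P,v)\ne(0,0)$. It obeys the similarity law and is continuous at the origin. Moreover,
$$
W=\frac{c_P}{c_T}\frac{nB}A,\qquad
\partial_nW=\frac{c_P}{c_T}\,\frac{6(1-k_1J)+2(q_1k_1+q_2)J^2}{A^2}>0 .
$$
Thus $\partial_P^2\Theta<0$, and (P1) holds.

**Monotonicity of $W$.** At fixed power, $n$ is proportional to $Q^{-1/3}$. Therefore $d\log v/d\log J=B/(3Q)>0$, and
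$$
\frac{d\log W}{d\log J}=\frac{k_1J}A+\frac{\xi+2\zeta}{3Q}-\frac{2\xi+2\zeta}B\ \ge\ \frac{k_1J}A-\frac\xi B\ \ge\ 0 .
$$

**Monotonicity of $Z$.** At $v=0$, $Z=c_Pn^2(\tfrac32k_1-q_1)\ge0$. Differentiating (3) at fixed power gives
$$
v^2\partial_vZ=3P-2\Theta\,\partial_v(vW).
$$
Adding the two logarithmic derivatives above yields
$$
\frac{d\log(vW)}{d\log J}=\frac2A+\frac{2(3\zeta+\xi^2+\xi\zeta+\zeta^2)}{3QB}.
$$
Using $W\Theta=PBK/(AQ)$ and $A^2-4K=(k_1^2+4k_2)J^2$, we obtain
$$
\frac{v^2\,\partial_vZ}{3PJ^2}=\frac{k_1^2+4k_2}{A^2}-\frac{4K\,[\,q_1^2+q_2(4-Q)\,]}{3AQB}.
$$
So (P2) is equivalent to (4).

**Special cases.** If $k_2\ge q_2$, then $K\le Q$. Together with $A\le B$, this gives the stated sufficient condition.

If $k_1=q_1=0$, put $r=k_2/q_2$. Then (4) becomes
$$
r\ge\frac{6+2\zeta}{9-6\zeta+5\zeta^2}\qquad(0\le\zeta\le1).
$$
The discriminant of $5r\zeta^2-(6r+2)\zeta+9r-6$ vanishes when $36r^2-36r-1=0$. The positive root is $r=(3+\sqrt{10})/6$. The corresponding double root $\zeta=(3r+1)/(5r)$ lies in $(0,1)$, so this value of $r$ is the exact threshold. ∎

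## Appendix B. Restoring charge sustainability

Let $e(t)$ be an admissible battery trajectory on $[0,T]$, and let $X(t)$ be its cumulative charging energy. Lower its discharge rate, and let $Y(t)$ be the new cumulative discharge. Then $e_0+X-Y=e+\Delta$, where $\Delta$ is nondecreasing and $\Delta(0)=0$. Define
$$
X_1(t)=X(t)-\max_{r\le t}\big(e(r)+\Delta(r)-e_{\max}\big)^+,\qquad X_2(t)=\min\{X_1(t),Y(T)\}.
$$
The running maximum is at most $\Delta(t)$ and grows no faster than $X$. Hence $0\le\dot X_2\le\dot X_1\le\dot X$ almost everywhere, and
$$
e\le e_0+X_1-Y\le e_{\max}.
$$
In particular, $X_1(T)\ge Y(T)$. The trajectory $e_0+X_2-Y$ therefore lies between $\min(e,e_0)$ and $e_{\max}$, and ends at $e_0$. ∎

## Appendix C. Existence under a power limit

Fix $p>0$. Clipping shows that motions with $P\le p$ exist. By (1) and (2), their squared speeds are uniformly bounded and uniformly Lipschitz. A minimizing sequence for $\omega T+E$ thus has a subsequence whose squared speeds converge uniformly, with weakly convergent derivatives. The limit respects the initial speed and the speed limits.

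Let $\Lambda(s,b,b')$ be the least value of $(\omega+P)/\sqrt b$ over controls $0\le P\le p$ and $0\le R\le\bar R(\sqrt b)$ that satisfy (1). Set it to $+\infty$ if there are none or if $b=0$. This integrand is nonnegative, jointly measurable, and lower semicontinuous in $(b,b')$. It is convex in $b'$, because $\Theta$ is increasing and concave in $P$.

By Ioffe's theorem [16], the integral of such a function is sequentially lower semicontinuous under strong $L^1$ convergence of $b$ and weak $L^1$ convergence of $b'$. The limit, equipped with its least-power controls, is therefore a minimizing motion. ∎
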